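# Fundamental Limits of Noisy Blind Deconvolution: An All-or-Nothing Sparsity-Ambiguity Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind deconvolution asks for two unknown vectors given only their convolution. Choudhary and Mitra showed that sparsity in the canonical basis leaves large families of unidentifiable inputs, and concluded that coding is needed. This paper shows that typical sparse inputs need no coding, even in noise. Let the two vectors have independent random entries that are non-zero with probabilities $\theta_1$ and $\theta_2$. For any fixed $\theta_1,\theta_2\in(0,1)$, a single linear convolution determines both vectors to any prescribed accuracy, up to sign, delay and interchange, at a signal-to-noise ratio independent of their lengths. The supports are unknown and the noise may be adversarial. The conclusion persists when one vector is fully dense, provided the sparse one is not much shorter. For two dense Gaussian vectors it fails for every decoder at every fixed signal-to-noise ratio. The results are information theoretic, and no efficient decoder is given.

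## I. Introduction

Blind deconvolution arises whenever an unknown signal passes through an unknown linear time-invariant system. The problem is ill-posed without prior information, and the prior that applications most often supply is sparsity in the canonical basis. Multipath channels, spike trains and seismic reflectivity sequences are examples. It is natural to ask how much sparsity removes the ambiguity.

Choudhary and Mitra [1], [2] studied this question through the dimension of the unidentifiable set. They exhibited large unidentifiable families under canonical sparsity and argued that the unknowns must be coded. Their families have measure zero, but this observation does not settle the matter. A convolution typically has exponentially many factorizations, and in high dimension a small neighborhood of a null set can carry almost all of the probability. What matters to a receiver is whether a typical sparse pair can be confused with another sparse pair at a fixed signal-to-noise ratio (SNR).

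We prove that it cannot. For vectors of comparable lengths, any fixed positive fraction of randomly placed zeros in either vector gives stable identifiability.

### A. Related Work

Theorem 2 of [2] constructs an unidentifiable set whose dimension, for random supports of densities $\theta_1,\theta_2$ and lengths $m,n$, is about $\theta_1^2m+\theta_2^2n$. Many positive results avoid this obstruction by leaving the canonical basis. Ahmed, Recht and Romberg [3] use a random coding subspace. Lee, Li, Junge and Bresler [4] use Gaussian dictionaries and spectral flatness, citing the insufficiency of sparsity alone. Li, Lee and Bresler [5] and Kech and Krahmer [6] obtain essentially optimal sample complexities for generic dictionaries, and [5] proves stability for random ones. These results do not apply to two canonical-sparse vectors.

A second line of work keeps the canonical basis and takes one vector to be short. For a generic kernel of length $m$ and cyclic convolution of length $n\ge\operatorname{poly}(m)$, Kuo, Zhang, Lau and Wright [7] achieve exact recovery at densities up to about $m^{-3/4}$. Zhang, Kuo and Wright [8] recover truncated shifts at densities up to about $m^{-2/3}$. Sun and Donoho [9] allow constant density, given an initial approximation of the filter and a record long compared with the inverse filter. These papers give efficient algorithms, which we do not. Classical work [10] treats non-Gaussian inputs with the filter fixed and the record length tending to infinity. We know of no earlier stability theorem for two canonical-sparse vectors of comparable lengths and constant densities.

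Several of our tools have precedents. Comparing the tangent spaces of two decompositions is standard in noiseless tensor identifiability [11]. Volume bounds based on Bézout's theorem belong to quantitative real geometry [12]. The matrix calculus of Appendix C is that of locally Toeplitz sequences [13], and the truncation used there goes back to Kadec and Pełczyński [14]. The all-pass ambiguity of Gaussian inputs, which underlies our converse, is classical.

### B. Contributions and Organization

1. We show that two random sparse vectors of any fixed densities below one are stably identifiable, with a noise tolerance independent of their lengths (Theorem 1).
2. We extend this to one sparse and one dense vector (Theorem 2). This covers short-and-sparse linear deconvolution at every density below one, with a random kernel that may be as long as the signal.
3. We show that no decoder is stable for two dense Gaussian vectors (Theorem 3).

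Section II gives the model and an overview. Section III states the positive results, Section IV states the converse, and Section V concludes. The proofs are in Appendices A–D.

### C. Notational Conventions

Let $m\le n$ and $M=m+n$. Vectors are indexed from zero and are padded with zeros to length $M$ when necessary. Linear convolution $\star$ on $\mathbb R^m\times\mathbb R^n$ then agrees with cyclic convolution on $\mathbb Z_M$. The cyclic unit delay is $D$, and $C_u$ is the circulant matrix with $C_uw=u\star w$.

The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_0$ counts non-zero entries. With $\hat u$ the unnormalized $M$-point discrete Fourier transform, put
$$\|u\|_{(p)}=\Big(\frac1M\sum_\omega|\hat u(\omega)|^p\Big)^{1/p}.$$
Thus $\|u\|_{(1)}\le\|u\|_{(2)}=\|u\|$ and $\|u\star w\|_{(1)}\le\|u\|\|w\|$.

For a matrix $F$, $\sigma_k(F)$ is the $k$th largest singular value (zero beyond the rank), $F^+$ is the pseudoinverse, and $\Pi_F$ is the orthogonal projection onto the column space. The coordinate projection onto an index set $W$ is $P_W$. Constants $C$ may change from line to line and may depend on the fixed model parameters. *With high probability* (w.h.p.) means with probability tending to one as $m\to\infty$, uniformly in the allowed values of $n$.

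## II. Background

### A. System Model

Fix $\theta_1,\theta_2\in(0,1]$ and an amplitude distribution with a bounded density, zero mean, unit variance and finite fourth moment. The unknown pair $v=(x,y)\in\mathbb R^m\times\mathbb R^n$ has entries
$$x_i=\frac{\beta_i\xi_i}{\sqrt{\theta_1m}},\qquad y_j=\frac{\beta'_j\xi'_j}{\sqrt{\theta_2n}}.\tag{1}$$
Here $\beta_i\sim\mathrm{Bernoulli}(\theta_1)$, $\beta'_j\sim\mathrm{Bernoulli}(\theta_2)$, the $\xi_i,\xi'_j$ follow the amplitude distribution, and all variables are independent. Write $\pi(v)=x\star y$. We observe
$$z=\pi(v)+e,$$
where the noise $e$ may depend on $v$. Since $\mathbb E\|\pi(v)\|^2=1$, the bound $\|e\|\le\varepsilon$ corresponds to an SNR of at least $\varepsilon^{-2}$.

The feasible set imposes only sparsity and energy budgets:
$$\mathcal K_\varepsilon=\big\{(x',y')\in\mathbb R^m\times\mathbb R^n:\ \|x'\|_0\le(\theta_1+\varepsilon)m,\ \|y'\|_0\le(\theta_2+\varepsilon)n,\ \|x'\|,\|y'\|\le1+\varepsilon\big\}.$$
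Errors are measured modulo sign, delay and interchange, by the pseudometric
$$d(v',v)=\min\big(\|x'-\alpha D^sp\|+\|y'-\alpha D^{-s}\tilde p\|\big).$$
The minimum is over $\alpha=\pm1$, $s\in\mathbb Z_M$ and $(p,\tilde p)\in\{(x,y),(y,x)\}$.

**Definition 1 (Stable identifiability).** The pair $v$ is *$(\varepsilon,\delta)$-identifiable* if $v\in\mathcal K_\varepsilon$ and every $v'\in\mathcal K_\varepsilon$ with $\|\pi(v')-\pi(v)\|\le\varepsilon$ satisfies $d(v',v)\le\delta$.

For such a pair and any noise with $\|e\|\le\varepsilon/2$, the problem
$$\text{find } v'\in\mathcal K_\varepsilon\quad\text{subject to}\quad\|\pi(v')-z\|\le\varepsilon/2\tag{P}$$
is feasible, and all of its solutions lie within $\delta$ of $v$. A *decoder* is a measurable map $g$ from observations to pairs.

### B. An Overview of the Results

Theorems 1–3 together give the following dichotomy.

**Corollary 1.** *Let the amplitudes be Gaussian and let $n\le\lambda m$ for a fixed $\lambda$. The following are equivalent.*

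1. *$\min(\theta_1,\theta_2)<1$.*
2. *For every $\delta>0$ there are $\varepsilon>0$ and decoders $g$ such that, w.h.p., $d(g(\pi(v)+e),v)\le\delta$ for all $\|e\|\le\varepsilon$.*

We describe the mechanism informally. Let $Y$ consist of the first $m$ columns of $C_y$, let $X$ consist of the first $n$ columns of $C_x$, and put $\Sigma_v=[\,Y\ \ X\,]$. This square matrix is the derivative of convolution:
$$\pi(v+u)=\pi(v)+\Sigma_vu+\pi(u).\tag{2}$$
Let $A,B$ be the supports of $x,y$, let $S=(A,B)$, and let $N=|A|+|B|$. Write $\Sigma_{v,S}$ for the corresponding $N$ columns. They span the tangent space of the sparse model,
$$T=\operatorname{span}\{D^iy:i\in A\}+\operatorname{span}\{D^jx:j\in B\}.$$

A competing pair has as many parameters as the true pair, so a plain union bound over competitors just fails. It succeeds for competitors whose tangent space differs from $T$ in a positive fraction of directions. Hence the noisy observation nearly determines $T$.

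The space $T$ may fill almost all of $\mathbb R^M$, but it can be thinned. For a finite set $\Lambda\ni0$ of non-negative integers, put
$$A_\Lambda=\{i:i+\Lambda\subseteq A\},\qquad B_\Lambda=\{j:j+\Lambda\subseteq B\},\qquad S_\Lambda=(A_\Lambda,B_\Lambda).$$
Because $\Sigma_v$ is nearly invertible, $\bigcap_{k\in\Lambda}D^{-k}T$ is essentially spanned by the columns indexed by $S_\Lambda$. These supports have densities $\theta_1^{|\Lambda|}$ and $\theta_2^{|\Lambda|}$. For example, $500$ delays reduce a density of $0.99$ to less than $0.01$. At low density the columns are nearly orthonormal, and the individual delayed copies of $x$ and $y$ can be recognized.

## III. Stable Identifiability under Canonical Sparsity

### A. Conditioning and Tangent Space Lemmas

Both lemmas hold for all $\theta_1,\theta_2\in(0,1]$.

**Lemma 1.** *For every $\eta>0$ there is $c>0$ such that, w.h.p., each of $\Sigma_v$, $C_x$ and $C_y$ has at most $\eta n$ singular values below $c$.*

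*Proof:* Appendix A.

**Lemma 2.** *For every $\eta\in(0,1)$ there is $r\in(0,\eta)$ such that the following holds w.h.p. For every $v'\in\mathcal K_{r^2}$ with $\|\pi(v')-\pi(v)\|\le r^2$, there are a pair $v''$ with $\|v''-v'\|\le r$ and index sets $S'=(A',B')$ of sizes*
$$|A'|=\min\big(m,\lfloor(\theta_1+r^2)m\rfloor\big),\qquad|B'|=\min\big(n,\lfloor(\theta_2+r^2)n\rfloor\big)\tag{3}$$
*such that the projection $\Pi$ onto the column space of $\Sigma_{v'',S'}$ satisfies*
$$\sigma_{\lceil\eta n\rceil}\big((I-\Pi)\Sigma_{v,S}\big)\le\eta.\tag{4}$$

*Proof:* Appendix B.

### B. Two Sparse Vectors

**Theorem 1.** *Let $\theta_1,\theta_2\in(0,1)$. For every $\delta>0$ there is $\varepsilon>0$, depending only on $\delta,\theta_1,\theta_2$ and the amplitude distribution, such that $v$ is $(\varepsilon,\delta)$-identifiable w.h.p.*

*Proof:* Appendix C.

We make three comments on the statement.

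1. Only the true pair is random. Competitors may have arbitrary supports and spectra, and Problem (P) uses the amplitude distribution only through the choice of $\varepsilon$.
2. The theorem is consistent with the constructions of [2], which rule out identifiability of *every* sparse pair. It shows that the inputs having a distant competitor, exact or approximate, carry vanishing probability.
3. The proof is by compactness. It shows that $\varepsilon$ is independent of $m$ and $n$, but gives no explicit dependence of $\varepsilon$ on $\delta$.

### C. One Sparse and One Dense Vector

**Theorem 2.** *The conclusion of Theorem 1 also holds in each of the following cases.*

1. *$\theta_2<\theta_1=1$, with no restriction on the ratio $n/m\ge1$.*
2. *$\theta_1<\theta_2=1$ and $n\le\lambda m$, where $\varepsilon$ may also depend on $\lambda$.*

*Proof:* Appendix C.

For instance, a dense random channel as long as the transmitted block is stably identifiable when one percent of the transmitted symbols, at unknown random positions, are zero.

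## IV. Unidentifiability without Sparsity

**Theorem 3.** *Let $\theta_1=\theta_2=1$ and let the amplitudes be Gaussian. For every $\varepsilon>0$ and every choice of decoders $g$, w.h.p. there is a noise vector with $\|e\|\le\varepsilon$ and $d(g(\pi(v)+e),v)>1$.*

*Proof:* Appendix D.

The obstruction is a short all-pass filter, which can be moved from one factor to the other while changing the convolution only through edge effects. This move preserves the Gaussian law, but it fills in zeros. Theorems 1 and 2 show that once a positive fraction of the entries vanish, no other ambiguity takes its place for typical inputs.

## V. Conclusions

For typical inputs to linear convolution, canonical sparsity gives stable blind deconvolution without coding. For Bernoulli–Gaussian vectors of comparable lengths, stable recovery is possible exactly when at least one density is below one. The level of sparsity can affect the required SNR, but not whether a length-independent SNR suffices. We leave open the best dependence of $\varepsilon$ on $\delta$, the existence of an efficient decoder, and cyclic convolution without zero padding.

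## Appendix A: Proof of Lemma 1

We first record a variance bound. Let $f$ be a convex $L$-Lipschitz function of a vector $w$ with independent coordinates. Let $w^{(i)}$ be $w$ with its $i$th coordinate replaced by an independent copy $\tilde w_i$. The Efron–Stein inequality [15] gives $\operatorname{Var}f\le\sum_i\mathbb E(f(w)-f(w^{(i)}))_+^2$. Bounding each difference with a subgradient at $w$ yields
$$\operatorname{Var}f\le L^2\,\mathbb E\max_i(w_i-\tilde w_i)^2.\tag{5}$$
By the finite fourth moment, the last expectation is $o(m^{-1/2})$ for $w=x$ or $w=v$, and $o(n^{-1/2})$ for $w=y$.

Set the first and last Bernoulli variables of each vector equal to one. This changes the three matrices by an operator norm tending to zero in probability, so it suffices to treat the modified vectors. Regard them as polynomials of degrees $m-1$ and $n-1$.

**Step 1: Values.** Put $\psi_k(s)=\frac12\log\min(1,(1+1/s)/k)$, with $\psi_k(0)=0$. We claim that for $|\alpha|=e^{-s}\le1$,
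$$\big|\mathbb E\log|x(\alpha)|-\psi_m(s)\big|\le C,\qquad\big|\mathbb E\log|y(\alpha)|-\psi_n(s)\big|\le C.\tag{6}$$
It suffices to treat $x$. The upper bound follows from Jensen's inequality and $\mathbb E|x(\alpha)|^2\le\frac Cm\sum_{j<m}e^{-2sj}$.

For the lower bound we use the following fact [16]. If independent variables have densities bounded by $K$, then any real linear combination with a unit coefficient vector has density bounded by $\sqrt2K$. Condition on the $\beta_j$, and apply this to whichever of the real and imaginary parts of $x(\alpha)$ has the larger variance. We get
$$\mathbb E\log|x(\alpha)|\ge\tfrac12\,\mathbb E\log\Big(\frac1m\sum_j\beta_je^{-2sj}\Big)-C.$$
Let $l=\min(m-1,\lfloor1/s\rfloor)$ and $V=\beta_0+\dots+\beta_l$. The sum is at least $e^{-2}V$. Since $V$ dominates $1+\mathrm{Bin}(l,\theta_1)$, we have $\mathbb EV^{-1}\le1/(\theta_1(l+1))$, and hence $\mathbb E\log V\ge\log(\theta_1(l+1))$. Finally $l+1\ge\frac12\min(m,1+1/s)$. This proves (6).

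**Step 2: Roots.** Let $\nu(s)$ count the roots of $x$ with modulus at most $e^{-s}$. By Jensen's formula, the mean of $\log|x|$ on the circle of radius $e^{-s/2}$ exceeds its mean on the circle of radius $e^{-s}$ by at least $s\nu(s)/2$. Therefore (6) gives $\mathbb E\nu(s)\le C/s$. The reversed polynomial has the same law as $x$. Summing over all roots $\alpha$ of $x$, we obtain
$$\mathbb E\sum_\alpha\log^+\big(n\,\big|\log|\alpha|\big|\big)=2\int_{1/n}^\infty\mathbb E\nu(s)\,\frac{ds}s\le Cn.\tag{7}$$

**Step 3: Determinants.** Delete the last two rows of $\Sigma_v$ and the last column of each block. What remains is the Sylvester matrix $\Sigma^\circ$, whose determinant is the resultant up to sign:
$$|\det\Sigma^\circ|=|x_{m-1}|^{n-1}\prod_\alpha|y(\alpha)|=\mu^{n-1}\prod_{|\alpha|\le1}|y(\alpha)|\prod_{|\alpha|>1}|y^{\rm rev}(1/\alpha)|.$$
Here $y^{\rm rev}$ is the reversed polynomial and $\mu=|x_{m-1}|\prod_\alpha\max(1,|\alpha|)$. By Jensen's formula, $\log\mu$ is the mean of $\log|x|$ on the unit circle, so $\mathbb E\log\mu\ge-C$.

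Condition on $x$ and use (6) with $\psi_n(s)\ge-\frac12\log^+(ns)$. Then (7) gives $\mathbb E\log|\det\Sigma^\circ|\ge-Cn$. The same bound holds for $C_x$ and $C_y$, by (6) with $s=0$.

**Step 4: Singular values.** Let $F$ be $\Sigma^\circ$, $C_x$ or $C_y$. It is linear in $v$, and $\|F\|_F\le\sqrt M\|v\|$. Since $\sum_i\log^+\sigma_i\le\|F\|_F^2$, Step 3 gives $\mathbb E\sum_i\log^+(1/\sigma_i)\le Cn$. For $0<c<1/2$ put
$$f=\frac1{cn}\sum_i(2c-\sigma_i)_+.$$
At most $nf$ singular values are below $c$, and $\mathbb Ef\le C/\log(1/(2c))$.

Write $(2c-\sigma)_+=2c-\sigma+(\sigma-2c)_+$. Both $\sum_i\sigma_i$ and $\sum_i(\sigma_i-2c)_+=\max_{k\ge0}\sum_{i\le k}(\sigma_i-2c)$ are convex in $F$ and $\sqrt M$-Lipschitz in the Frobenius norm. Thus $f$ is a difference of convex $(2/c)$-Lipschitz functions of $v$, and $\operatorname{Var}f\to0$ by (5).

For small $c$ we conclude that $f\le\eta/2$ w.h.p. Passing from $\Sigma^\circ$ to $\Sigma_v$ adds at most two small singular values. Replacing $c$ by $c/2$ absorbs the initial modification. ∎

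## Appendix B: Proof of Lemma 2

We use two counting facts.

*(B1) The set $\{u\in\mathbb R^M:\|u\|_{(1)}\le1\}$ splits into at most $2^{8M}$ pieces of Euclidean diameter at most $\sqrt2$.*

To see this, classify $u$ by the integer parts of the $2M$ real and imaginary parts of $\hat u$. Their absolute values sum to at most $4M$, so there are at most $2^{2M}\binom{6M}{2M}$ classes. Parseval's identity bounds the diameters.

*(B2) Let $F:\mathbb R^N\to\mathbb R^{N+M}$ be a polynomial map of degree at most two, with derivative $\nabla F$. For any ball $\mathcal B$ of radius $8$,*
$$\int_{F^{-1}(\mathcal B)}\det(\nabla F^{\mathsf T}\nabla F)^{1/2}\le2^{N+M}\,2^N\,(C/\sqrt N)^N.$$

By the Cauchy–Binet formula, the integrand is at most the sum of the absolute values of the maximal minors of $\nabla F$. There are at most $2^{N+M}$ minors, and each is the Jacobian of a quadratic map $\mathbb R^N\to\mathbb R^N$. By Bézout's theorem, a point has at most $2^N$ non-degenerate preimages under such a map. The area formula bounds the integral of each absolute minor by $2^N$ times the volume of an $N$-dimensional ball of radius $8$.

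**Step 1: A net.** Let $k=\lceil\eta n\rceil$. Take $c\in(0,\eta)$ from Lemma 1 applied with $\eta/4$, and let $r\le c$ satisfy $r^2\le\eta/16$. We restrict attention to the high-probability event on which that conclusion of Lemma 1 holds, $\|v\|\le2$, and $N\ge\theta_1m+\theta_2n-n^{2/3}$. Condition on $S$. For large $n$, every $S'$ satisfying (3) has at most $N+k/4$ elements.

For each such $S'$, choose an $r$-net of the ball of radius $2$ in $\mathbb R^{S'}$. There are at most
$$2^M(5/r)^{N+k/4}\tag{8}$$
pairs $(S',v'')$ in total. Every $v'\in\mathcal K_{r^2}$ is supported on some $S'$ and lies within $r$ of one of its net points.

Fix $(S',v'')$. Let $\Omega\subseteq\mathbb R^S$ be the set of $v$ in our event such that (4) fails and some $v'\in\mathbb R^{S'}$ satisfies $\|v'-v''\|\le r$ and $\|\pi(v')-\pi(v)\|\le r^2$. It suffices to show that the probabilities of the sets $\Omega$ sum to $o(1)$.

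**Step 2: The image of $\Omega$ is small.** For $v\in\Omega$, expansion (2) gives $\pi(v)=\pi(v'')+w+w'$, where
$$w=\Sigma_{v''}(v'-v'')=\Pi w,\qquad\|w\|_{(1)}\le2r,\qquad\|w'\|_{(1)}\le2r^2.$$
Define
$$L=r^{-1}\Pi+r^{-2}(I-\Pi),\qquad F(v)=(v,L\pi(v)).$$
Apply (B1) to $w/(2r)$ and $w'/(2r^2)$. Within a fixed pair of pieces, each of $Lw$ and $Lw'$ varies by at most $2\sqrt2$. Hence $F(\Omega)$ is covered by $2^{16M}$ balls of radius $8$.

**Step 3: The Jacobian on $\Omega$ is large.** Put $J=\Sigma_{v,S}$. By interlacing, at most $k/4$ of its $N$ singular values are below $c$. Also
$$\sigma_i(LJ)\ge\max\big(r^{-1}\sigma_i(J),\ r^{-2}\sigma_i((I-\Pi)J)\big).$$
Since (4) fails, the second term is at least $c/r^2$ for $i\le k$. Therefore, on $\Omega$,
$$\det(\nabla F^{\mathsf T}\nabla F)^{1/2}\ge\prod_{i\le N}\max(1,\sigma_i(LJ))\ge\Big(\frac c{r^2}\Big)^k\Big(\frac cr\Big)^{N-5k/4}\ge c^Nr^{-N-3k/4}.$$

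**Step 4: The union bound.** The conditional density of $v$ on $\mathbb R^S$ is at most $(C\sqrt n)^N$, and $\theta_2n/2\le N\le2n$. Steps 2 and 3 with (B2) give
$$\mathbb P(\Omega\mid S)\le C^nc^{-N}r^{N+3k/4}.$$
Multiplying by (8) gives at most $(Cc^{-2}r^{\eta/2})^n$, with $C$ independent of $r$. This tends to zero once $r$ is small enough. ∎

## Appendix C: Proof of Theorems 1 and 2

### A. Sequences of matrices

Consider sequences of matrices with $O(n)$ rows and columns, where $n\to\infty$. Call $F$

- *tight* if $\sigma_{\lceil\eta n\rceil}(F)$ is bounded for every $\eta>0$;
- *negligible* if $\sigma_{\lceil\eta n\rceil}(F)\to0$ for every $\eta>0$;
- *regular* if it is tight and, for every $\eta>0$, there is $c>0$ such that $F^{\mathsf T}F$ eventually has at most $\eta n$ eigenvalues below $c^2$.

Write $F\approx G$ if $F-G$ is negligible. The inequalities
$$\sigma_{i+j-1}(F+G)\le\sigma_i(F)+\sigma_j(G),\qquad\sigma_{i+j-1}(FG)\le\sigma_i(F)\sigma_j(G)$$
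show that sums and products of tight sequences are tight. They also show that $\approx$ is preserved by addition and by multiplication by tight sequences.

A sequence with $\|F\|_F^2=O(n)$ is tight. A sequence whose rank, nuclear norm or squared Frobenius norm is $o(n)$ is negligible. If $F$ is regular, then $F^+$ is tight and $F^+F\approx I$, and also $FF^+\approx I$ when $F$ is square. Column submatrices of a regular sequence are regular, by interlacing.

**Lemma 3.** *Let $F$ be regular with $k$ columns, and let $F'$ be tight with at most $k+o(n)$ columns. If $\Pi_{F'}F\approx F$, then $F'\approx FG$ for a tight $G$.*

*Proof:* Multiplying by $F^+$ gives $(I-\Pi_{F'})\Pi_F\approx0$. This matrix has norm at most one, so its squared Frobenius norm, $\operatorname{tr}\Pi_F-\operatorname{tr}\Pi_F\Pi_{F'}$, is $o(n)$. Since $\operatorname{tr}\Pi_{F'}\le k+o(n)=\operatorname{tr}\Pi_F+o(n)$, we also have $\|(I-\Pi_F)\Pi_{F'}\|_F^2=o(n)$. Hence $F'=\Pi_{F'}F'\approx\Pi_FF'=F(F^+F')$. ∎

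### B. Reduction to a deterministic statement

Call a finite set $\Lambda\ni0$ of non-negative integers *Sidon* if its non-zero differences are all distinct. Call a sequence of pairs $v$ with $m\to\infty$ *typical* if it has the following properties.

**(T1)** $\|x\|,\|y\|\to1$ and $N=\theta_1m+\theta_2n+o(n)$. Eventually $\|x\|_{(4)},\|y\|_{(4)}\le2$.

**(T2)** $\Sigma_v$, $C_x$ and $C_y$ are regular.

**(T3)** Let $\Lambda$ be any fixed Sidon set, of size $q$. Up to errors $o(n)$ that are uniform in $s\in\mathbb Z_M$,
$$|B_\Lambda|\le\theta_2^qM,\qquad|B_\Lambda\cap(A_\Lambda-s)|\le(\theta_1\theta_2)^qM,\qquad|B_\Lambda\cap(B_\Lambda-s)|\le\theta_2^{2q-1}M\quad(s\ne0).$$
The same holds with $(A,\theta_1)$ and $(B,\theta_2)$ interchanged. Only the last bound requires $s\neq0$.

**(T4)** For each integer $\ell\ge2$, the conclusion of Lemma 2 with $\eta=1/\ell$ eventually holds.

These properties amount to eventual membership in each of countably many events. Each of those events holds w.h.p., as we now check.

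For (T2) and (T4), use Lemmas 1 and 2. For (T1), use the law of large numbers together with $\mathbb E\|x\|_{(4)}^4\le3+o(1)$. The convex function $\|x\|_{(4)}$ is $m^{1/4}$-Lipschitz, so its variance tends to zero by (5). The argument for $y$ is the same.

For (T3), two distinct translates of $\Lambda$ in $\mathbb Z_M$ share at most one point once $M>2\max\Lambda$. The bounds therefore hold in expectation. One Bernoulli variable changes each count by at most $2q$. By the bounded differences inequality [15] and a union bound over $s$, all deviations are at most $n^{2/3}$ w.h.p.

Intersect the first $\ell(m)$ of these events, with $\ell(m)\to\infty$ slowly. This gives high-probability events $\mathcal G_{m,n}$, independent of $\varepsilon$ and $\delta$, such that every sequence drawn from them with $m\to\infty$ is typical. It suffices to prove the following.

**Claim.** *Under the hypotheses of Theorem 1 or 2, let $v$ be typical and let $\varepsilon\to0$. If $v'\in\mathcal K_\varepsilon$ and $\|\pi(v')-\pi(v)\|\le\varepsilon$, then $d(v',v)\to0$ along a subsequence.*

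Indeed, the Claim implies that for each $\delta$ there are $\varepsilon$ and $m_0$ such that no $v\in\mathcal G_{m,n}$ with $m\ge m_0$ has a competitor in the sense of Definition 1 at distance greater than $\delta$. Also $v\in\mathcal K_\varepsilon$ w.h.p.

### C. Proof of the Claim

Apply (T4) with $\ell\to\infty$ slowly, and replace $v'$ by the resulting $v''$. This changes $d(v',v)$ by $o(1)$. Write $\Sigma=\Sigma_v=[\,Y\ \ X\,]$ and $\Sigma'=\Sigma_{v'}=[\,Y'\ \ X'\,]$. We now have $\|x'\|,\|y'\|\le1+o(1)$ and $\|\pi(v')-\pi(v)\|_{(1)}\to0$. The nuclear norm of $C_u$ is $M\|u\|_{(1)}$, so
$$C_{x'}C_{y'}\approx C_xC_y.\tag{9}$$
The sets $S'$ have at most $N+o(n)$ elements, and $|B'|\ge\theta_2n-1$. If $\theta_1=1$, then $A'$ contains all $m$ indices.

By (4) and Lemma 3, $\Sigma'P_{S'}\approx\Sigma P_SG$ for a tight $G$. The tight matrix $H=\Sigma^+\Sigma'$ therefore satisfies
$$\Sigma H\approx\Sigma',\qquad(I-P_S)HP_{S'}\approx0.\tag{10}$$
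Let $H_{11},H_{12},H_{21},H_{22}$ be its blocks with respect to $\mathbb R^m\times\mathbb R^n$.

Pass to a subsequence on which $m/n$ converges. If the limit is positive, the argument below uses only $m\asymp n$, so we may interchange the names of the two vectors. We are thus in one of three cases:

- (a) $m\asymp n$ and $\theta_1\le\theta_2<1$;
- (b) $m\asymp n$ and $\theta_2<\theta_1=1$;
- (c) $m=o(n)$ and $\theta_2<1$.

From now on, constants may depend on $\lim m/n$. They do not depend on the parameters $q$ and $R$ introduced below.

**Step 1: Intersecting delays.** Let $Z$ delay each block of $\mathbb R^m\times\mathbb R^n$ by one position, discarding its last entry. Both $\Sigma Z-D\Sigma$ and $\Sigma'Z-D\Sigma'$ have rank at most two. Hence
$$HZ\approx\Sigma^+D\Sigma'\approx\Sigma^+D\Sigma H\approx\Sigma^+\Sigma ZH\approx ZH.$$
Fix $k\ge0$, and let $S-k$ consist of the indices $j\ge0$ in each block with $j+k\in S$. Then $P_SZ^k=Z^kP_{S-k}$, and likewise for $S'$. By (10),
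$$Z^k(I-P_{S-k})HP_{S'-k}\approx(I-P_S)HP_{S'}Z^k\approx0.$$
We may cancel $Z^k$, because $(Z^k)^{\mathsf T}Z^k\approx I$. For a fixed set $\Lambda$, this gives $HP_{S'_\Lambda}\approx P_{S-k}HP_{S'_\Lambda}$ for each $k\in\Lambda$. Applying these relations in turn yields
$$HP_{S'_\Lambda}\approx P_{S_\Lambda}HP_{S'_\Lambda}.\tag{11}$$

**Step 2: In cases (b) and (c), $H_{12}\approx0$.** In case (c), its rank is $o(n)$.

In case (b), $A'_\Lambda$ omits only boundedly many indices, so (11) gives $H_{21}\approx P_{B_\Lambda}H_{21}$. For a Sidon set of size $q$, the right side has rank at most $\theta_2^qM+o(n)$. Since $q$ is arbitrary, $H_{21}\approx0$. Thus $Y'\approx YH_{11}$.

Let $E_k$ consist of the first $k$ columns of the $M\times M$ identity. The tight circulant matrix $Q=C_y^+C_{y'}$ satisfies $QE_m\approx E_mH_{11}$. Call a sequence of sets $W\subseteq\mathbb Z_M$ *invariant* if $(I-P_W)QP_W\approx0$. We have shown that $\{0,\dots,m-1\}$ is invariant. Since $Q$ is circulant, so is every sequence of arcs of length $m$.

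Invariance is preserved by finite unions and intersections. If $n\ge m$, an arc of length $n$ is a union of boundedly many arcs of length $m$. If $n<m$, its complement is a union of boundedly many arcs of length $n$, so the arc is an intersection of boundedly many arcs of length $m$. In either case $\{0,\dots,n-1\}$ is invariant.

By (9), $C_{x'}Q\approx C_x$. Therefore
$$X\approx C_{x'}QE_n\approx C_{x'}E_nE_n^{\mathsf T}QE_n=X'(E_n^{\mathsf T}QE_n).$$
Lemma 3 now gives $X'\approx XG$ for a tight $G$. Multiplying by $\Sigma^+$ shows that $H_{12}\approx0$.

To summarize Steps 1 and 2, put $\bar x=x/\|x\|$ and $\bar y=y/\|y\|$. Let $\Phi$ have the columns $D^i\bar x$ for $i\in B_\Lambda$, together with the columns $D^i\bar y$ for $i\in A_\Lambda$ in case (a) only. In all three cases, (10) and (11) give
$$(I-\Pi_\Phi)\,C_{x'}P_{B'_\Lambda}\approx0.\tag{12}$$

**Step 3: Choosing the delays.** Fix $q$ and put $\rho=\theta_2^q$. Draw $k_1,\dots,k_q$ independently and uniformly from $\{0,\dots,L-1\}$. The expected number of integers $j$ with all $j+k_i\in B'$ is $\sum_jp_j^q$, where $p_j=|B'\cap[j,j+L)|/L$. The $p_j$ sum to $|B'|$, and at most $n+L$ of them are non-zero. By convexity,
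$$\sum_jp_j^q\ge|B'|^q/(n+L)^{q-1}\ge(\rho-o(1))n.$$
The number of such $j$ never exceeds $n$. The probability that two of the $k_i$ coincide, or that two of their non-zero differences coincide, is at most $2q^4/L$. Take $L=\lceil8q^4/\rho\rceil$. After a translation, we obtain for large $n$ a Sidon set $\Lambda\subseteq\{0,\dots,L-1\}$ of size $q$ with
$$b:=|B'_\Lambda|\ge\rho n/2.\tag{13}$$
This set may depend on $n$. It ranges over a fixed finite family, so (T3) and (12) still apply.

**Step 4: Removing spectral spikes.** For an integer $R$, let $u_R$ be the real vector with transform $\hat x'\mathbf 1\{|\hat x'|\le R\}$. Pass to a subsequence on which $a_R=\lim\|u_R\|^2$ exists for every $R$. The $a_R$ increase to a finite limit $a_\infty$. Choose $R_n\to\infty$ so slowly that $x^\flat=u_{R_n}$ satisfies $\|x^\flat\|^2\to a_\infty$. Then
$$\gamma_R:=\lim\|x^\flat-u_R\|=(a_\infty-a_R)^{1/2}\longrightarrow0\quad\text{as }R\to\infty.$$
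The matrix $C_{x'}-C_{x^\flat}$ has rank at most $M\|x'\|^2/R_n^2=o(n)$. By (12), $F=(I-\Pi_\Phi)C_{x^\flat}P_{B'_\Lambda}$ is negligible.

The squares of the $\lceil\eta n\rceil$ largest singular values of $F$ sum to at most $\lceil\eta n\rceil R^2+M\|x^\flat-u_R\|^2$, since this holds for $C_{x^\flat}$. The remaining squares sum to $o(n)$. Letting $\eta\to0$ and then $R\to\infty$ shows that $\|F\|_F^2=o(n)$.

Now fix $R$ and write $u=u_R$. Let $\Psi$ have the $b$ columns $D^ju$, $j\in B'_\Lambda$. Its operator norm is at most $R$. By (13) and the triangle inequality, $\|(I-\Pi_\Phi)\Psi\|_F\le(\gamma_R+o(1))\sqrt b$. Hence
$$b^{-1}\|\Pi_\Phi\Psi\|_F^2\ge\|u\|^2-\gamma_R^2-o(1).\tag{14}$$

**Step 5: Isolating one delay.** Call $D^s\bar x$ an *atom* for each $s\in\mathbb Z_M$, and associate with it the set $B_\Lambda-s$. In case (a), also call $D^s\bar y$ an atom, with associated set $A_\Lambda-s$. By (T3), for large $n$ the sets associated with two different atoms share at most $C\rho^2n$ points.

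In particular, each non-trivial auto- or cross-correlation of $\bar x,\bar y$ occurs in at most $C\rho^2n$ entries of $\Phi^{\mathsf T}\Phi$. By Parseval's identity and (T1), the squares of all these correlations sum to at most $C$. Therefore
$$\|\Pi_\Phi-\Phi\Phi^{\mathsf T}\|_F\le\|I-\Phi^{\mathsf T}\Phi\|_F\le C\rho\sqrt n.$$
Also $\|\Psi\Psi^{\mathsf T}\|_F\le R^2\sqrt b$. The Cauchy–Schwarz inequality and (13) give
$$b^{-1}\|\Pi_\Phi\Psi\|_F^2\le b^{-1}\|\Phi^{\mathsf T}\Psi\|_F^2+CR^2\sqrt\rho=\sum_\varphi w_\varphi\langle\varphi,u\rangle^2+CR^2\sqrt\rho.\tag{15}$$
The sum is over atoms, and $w_\varphi$ is the fraction of $B'_\Lambda$ lying in the set associated with $\varphi$.

By the bound on pairwise intersections, any $l$ of the weights sum to at most $1+Cl^2\rho$. Take $l=\lceil\rho^{-1/3}\rceil$. The $l$ largest weights sum to at most $1+C\rho^{1/3}$, so every other weight is at most $C\rho^{1/3}$. Moreover
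$$\sum_\varphi\langle\varphi,u\rangle^2\le\|C_u^{\mathsf T}\bar x\|^2+\|C_u^{\mathsf T}\bar y\|^2\le2R^2.$$
Combining these bounds with (14) and (15), we obtain
$$\|u\|^2-\max_\varphi\langle\varphi,u\rangle^2\le\gamma_R^2+CR^2\rho^{1/3}+o(1).$$
The left side is the squared distance from $u$ to the nearest multiple of an atom, and it does not depend on $q$. Let $q\to\infty$, so that $\rho\to0$. The distance from $x^\flat$ to the nearest multiple of an atom then has upper limit at most $2\gamma_R$.

Letting $R\to\infty$, we find bounded scalars $\alpha$, delays $s$ and orderings $(p,\tilde p)$ of $(x,y)$ with $\|x^\flat-\alpha D^sp\|\to0$. Consequently
$$C_{x'}\approx\alpha D^sC_p,\qquad\alpha D^sC_{y'}\approx C_{\tilde p}.\tag{16}$$
The second relation follows from the first, from (9), and from the regularity of $C_p$.

**Step 6: Using the energy budget.** Suppose that $C_f\approx C_h$, with $\|f\|$ and $\|h\|_{(4)}$ bounded. Then $\hat f-\hat h$ tends to zero in measure over the frequencies and is bounded in mean square, so $\|f-h\|_{(4/3)}\to0$. Hölder's inequality gives $\langle f-h,h\rangle\to0$, and hence
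$$\|f-h\|^2=\|f\|^2-\|h\|^2+o(1).$$
Apply this to both relations in (16):
$$\|x'-\alpha D^sp\|^2\le1-\alpha^2+o(1),\qquad\|\alpha D^sy'-\tilde p\|^2\le\alpha^2-1+o(1).$$
Both left sides are non-negative. Thus $\alpha^2\to1$ and both left sides tend to zero, which gives $d(v',v)\to0$. ∎

## Appendix D: Proof of Theorem 3

For real $\tau$, the Bessel coefficients $J_k(\tau)$ are real, decay faster than any power of $|k|$, and satisfy $\sum_{k\in\mathbb Z}J_k(\tau)e^{ik\omega}=e^{i\tau\sin\omega}$. Let $U_l^\tau$ be cyclic convolution with this filter on $\mathbb R^l$. It is orthogonal, and $U_l^\tau U_l^{\tau'}=U_l^{\tau+\tau'}$. Hence
$$v^\tau=(U_m^\tau x,\ U_n^{-\tau}y)$$
has the same law as $v$.

**The convolutions are close.** Put $e_x=U_m^\tau x-U_M^\tau x$ and $e_y=U_n^{-\tau}y-U_M^{-\tau}y$. For $0\le i<m$, the $i$th columns of $U_m^\tau$ and $U_M^\tau$ differ in norm by at most $2\sum_{|k|>\min(i,m-1-i)}|J_k(\tau)|$. For fixed $\tau$, it follows that $\mathbb E\|e_x\|^2=O(1/m)$. Likewise $\mathbb E\|e_y\|^2=O(1/n)$.

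Since $(U_M^\tau x)\star(U_M^{-\tau}y)=x\star y$,
$$\pi(v^\tau)-\pi(v)=e_x\star(U_n^{-\tau}y)+e_y\star(U_M^\tau x).$$
In each term the two factors are independent, and the second has expected squared Fourier modulus one at every frequency. Therefore $\mathbb E\|\pi(v^\tau)-\pi(v)\|^2=O(1/m)$.

**The pairs are far apart.** All cross-correlations of $x$ and $y$, and all their autocorrelations at non-zero lags, tend uniformly to zero in probability. This follows from standard Gaussian tail bounds and a union bound over the lags at which they are not identically zero.

Landau's bound [17] states that $|J_k(\tau)|\le0.79\,|\tau|^{-1/3}$ for all integers $k$. Fix $|\tau|\ge8$. Then, w.h.p., each component of $v^\tau$ has inner product at most $0.4$ in absolute value with every delay of $x$ or $y$. Hence, w.h.p.,
$$d(v^\tau,v)\ge2\sqrt{1.2}-o(1)>2.$$

**Counting.** Call a pair *good* if $g$ recovers it within distance $1$ for every noise vector of norm at most $\varepsilon$. Fix $L$. With high probability, the pairs $v^8,v^{16},\dots,v^{8L}$ are at mutual distance greater than $2$, and all their convolutions lie within $\varepsilon$ of $\pi(v)$. Any good one among them is within distance $1$ of $g(\pi(v))$, so at most one is good.

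All $L$ pairs have the law of $v$. Thus $L\,\mathbb P(v\text{ is good})\le1+o(1)$. Since $L$ is arbitrary, $\mathbb P(v\text{ is good})\to0$. ∎
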